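# Ticketed Learning–Unlearning with Interval Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *ticketed learning–unlearning* scheme, each training example receives a short ticket, which it hands back if it asks to be deleted. From the returned tickets and a small central memory, the scheme must recover the predictor that retraining would produce. Ghazi, Kamath, Kumar, Manurangsi, Sekhari and Zhang (2023) proved that for point functions, thresholds and products of thresholds, the ticket size need only depend on the number $n$ of examples through $\log\alpha^{-1}(n)$, where $\alpha$ is the Ackermann function.

We give a short, self-contained proof of this theorem. Its difficulty lies in constructing a Sperner family with one multiset of each size over a very small alphabet. We replace the recursive construction of this family by a one-line formula in which every ticket is an interval of integers. The Sperner property then follows from a single count, and the alphabet shrinks from $O(\alpha^{-1}(n)^3)$ to $O(\alpha^{-1}(n)^2)$ symbols.

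## 1 Introduction

People whose data has been used to train a model may later withdraw it. Machine unlearning (Cao and Yang, 2015) asks for the model that would have been trained without them. A learner that stores its whole dataset can simply retrain, so the challenge is to store much less.

Ghazi et al. (2023) proposed that the learner leave a small *ticket* with each contributor. Their sharpest schemes reduce to the *count-to-zero* problem: decide from the returned tickets whether everyone has left. Printing $n$ on every ticket solves this with about $\log n$ bits. Surprisingly, $O(\log\alpha^{-1}(n))$ bits suffice. The tickets achieving this bound come out of a nested recursion, which prompts the question:

> *Can these tickets be **written down directly**, in a form that makes their correctness evident?*

### 1.1 Our Contributions

In Section 3, we prove all three parts of the main theorem of Ghazi et al. (2023, Section 4), stated here as Theorem 2. We also prove the count-to-zero theorem behind it. The proofs use no outside results.

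The new step is the construction of a *size-indexing Sperner family* in Section 3.1.1. The original proof builds a two-parameter collection of finite families by induction on the Ackermann level, and then concatenates them in two rounds over disjoint alphabets. We define the $i$th of $n$ tickets outright, as

$$\{\,r\ge 0 \;:\; c_r(n)<i\le p_{r+1}(n)\,\}.$$

Here $c_r(n)$ is the number of entries up to $n$ in row $r$ of the Ackermann table, and $p_r(n)$ is the largest of them. There are no auxiliary families and nothing to concatenate. Induction is needed only for the basic inequalities on the Ackermann function itself.

The reductions from the three concept classes use the ideas of Ghazi et al. We route them through one lemma, after which each takes a few lines. In Section 4, which is independent of the main proof, we also derive their lower bound by the standard argument for Dickson's lemma. We do not revisit their separate schemes for mergeable classes.

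### 1.2 Other Related Work

Finite size-indexing Sperner families were studied earlier in commutative algebra, as antichains of monomials with consecutive degrees. Moreno Socías (1991) determined their maximum length, which is Ackermannian in the number of variables. An extremal sequence is generated greedily in lexicographic order; see León Sánchez and Ovchinnikov (2016), and Figueira et al. (2011) for general length bounds. That sequence uses fewer symbols than ours. However, each term is defined from its predecessor, a nested recursion is needed to find how long the sequence lasts, and sequences over different alphabets must still be combined to cover all sizes.

Comparing two integers at the last Ackermann level that separates them is a familiar device. It appears in the analysis of union–find (Tarjan, 1975) and in lower bounds for regressive Ramsey numbers (Kojman and Shelah, 1999). Omata and Pelupessy (2015) turn colorings of pairs into sequences of vectors in which some coordinate always drops. Our counters $p_{r+1}(n)-c_r(n)$ are in this tradition. What we believe to be new is their placement on the tickets, which makes every ticket an interval.

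Cherapanamjeri et al. (2025) give ticketed schemes for classes of bounded star number, as well as lower bounds for realizability testing. Their general upper bound has a factor of $\log n$ and does not imply Theorem 2.

## 2 Learning–Unlearning Schemes

Write $[n]=\{1,\dots,n\}$. Let $\mathcal X$ be a finite domain with at least two points, and let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$. A dataset $S=(z_1,\dots,z_n)$ is a sequence of examples $(x,y)\in\mathcal X\times\{0,1\}$, possibly with repetitions. A predictor $h$ is *consistent* with $S$ if $h(x)=y$ for every $(x,y)\in S$. The dataset is *realizable* if some $h\in\mathcal H$ is consistent with it. For such datasets, the consistent members of $\mathcal H$ are exactly the empirical risk minimizers.

**Definition 1 (Ghazi et al., 2023).** A *ticketed learning–unlearning (TiLU) scheme* for $\mathcal H$ is a pair of deterministic algorithms that behave as follows on every realizable $S$.

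- $\mathsf{Learn}(S)$ outputs a consistent $h\in\mathcal H$, a string $\mathsf{aux}$, and a ticket $t_i$ for each example $z_i$.
- For any $I\subseteq[n]$, $\mathsf{Unlearn}$ receives $\mathsf{aux}$ and the *request* $\{(z_i,t_i):i\in I\}$. It outputs the same predictor as $\mathsf{Learn}(S')$, where $S'=(z_i)_{i\notin I}$ is the surviving dataset.

The scheme has *space complexity* $(C_s,C_t)$ if $\mathsf{aux}$ has at most $C_s$ bits and each ticket has at most $C_t$ bits.

The request is an unordered multiset, so $\mathsf{Unlearn}$ is told neither $n$ nor the indices in $I$. Logarithms are to base 2, and $O(\cdot)$ absorbs an additive constant.

We consider three classes.

- **Point functions** $\mathcal H_{\rm pt}$: on $\mathcal X=[q]$, the functions $h_a(x)=\mathbb 1\{x=a\}$ for $a\in[q]$.
- **Products of $d$ thresholds** $\mathcal H^d_{\rm th}$: on $\mathcal X=[q]^d$, the functions $h_{>\mathbf a}(x)=\mathbb 1\{x_j>a_j\text{ for all }j\}$ for $\mathbf a\in\{0,\dots,q\}^d$.
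- **Thresholds** $\mathcal H_{\rm th}$: the case $d=1$.

## 3 Inverse-Ackermann Bounds for Specific Classes

This section proves the following theorem, where $\alpha^{-1}$ is as in Definition 3 below.

**Theorem 2 (Ghazi et al., 2023).** *The three classes admit TiLU schemes with the following space complexities.*

- *(a) For $\mathcal H_{\rm pt}$: $\big(O(\log|\mathcal X|),\ O(\log\alpha^{-1}(n))\big)$.*
- *(b) For $\mathcal H^d_{\rm th}$: $\big(O(\log|\mathcal X|),\ O(\log|\mathcal X|+d\log\alpha^{-1}(n))\big)$.*
- *(c) For $\mathcal H_{\rm th}$: $\big(O(\log|\mathcal X|),\ O(\log\alpha^{-1}(n))\big)$.*

We first solve count-to-zero, and then take the classes in turn.

### 3.1 Count-to-Zero

In the *count-to-zero* (CtZ) problem, the algorithms of Definition 1 report whether the current dataset is empty, in place of a predictor.

**Definition 3.** For $r,t\ge1$, let

$$A_1(t)=2t,\qquad A_{r+1}(1)=2,\qquad A_{r+1}(t+1)=A_r(A_{r+1}(t)).$$

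Put $\alpha(t)=A_t(t)$ and $\alpha^{-1}(n)=\min\{t: n\le\alpha(t)\}$.

Each $A_r$ begins with the values $2,4$, is strictly increasing, and satisfies $A_r(t)\ge2t$. Indeed, these properties pass from $A_r$ to $A_{r+1}$ because $A_{r+1}(2)=A_r(2)$ and $A_{r+1}(t+1)\ge 2A_{r+1}(t)$. For $t\ge3$, they give $A_{r+1}(t)\ge A_r(2t-2)\ge A_r(t+1)$. Applying this $k$ times yields

$$A_{2k}(3)\ \ge\ A_k(k+3)\ >\ \alpha(k). \tag{1}$$

**Theorem 4 (Ghazi et al., 2023).** *CtZ admits a TiLU scheme with space complexity $(1,O(\log\alpha^{-1}(n)))$.*

#### 3.1.1 A Size-Indexing Sperner Family of Intervals

A *size-indexing Sperner family* is a sequence of multisets $Q_1,Q_2,\dots$ with $|Q_n|=n$, such that $Q_m\not\subseteq Q_n$ whenever $m<n$. Both size and inclusion take multiplicities into account.

**Theorem 5.** *There is a size-indexing Sperner family over the positive integers in which every element of $Q_n$ is $O(\alpha^{-1}(n)^2)$.*

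**Proof.** For $r\ge1$, let *row* $R_r$ be the set of values of $A_r$, and let $R_0=\{2,3,4,\dots\}$. Thus

$$R_1=\{2,4,6,8,\dots\},\quad R_2=\{2,4,8,16,\dots\},\quad R_3=\{2,4,16,65536,\dots\}.$$

For $r\ge1$, Definition 3 says that *the entry after $p$ in $R_{r+1}$ is the $p$th entry of $R_r$*. In particular, $R_0\supseteq R_1\supseteq R_2\supseteq\cdots$. Together with (1), this shows that

$$R_r\cap[n]=\{2,4\}\qquad\text{for all } n\ge4 \text{ and } r\ge 2\alpha^{-1}(n). \tag{2}$$

For each $n\le3$, let $Q_n$ consist of $n$ copies of a symbol used nowhere else. For $n\ge4$, put

$$c_r(n)=|R_r\cap[n]|,\qquad p_r(n)=\max(R_r\cap[n]),$$

and let $Q_n$ consist of the following $n$ sets, each regarded as one symbol:

$$\boxed{\ T_i(n)=\{\,r\ge0\;:\;c_r(n)<i\le p_{r+1}(n)\,\},\qquad i=1,\dots,n.\ }$$

*The count.* We have $c_r(n)\le p_{r+1}(n)\le n$. For $r=0$, the first inequality reads $n-1\le2\lfloor n/2\rfloor$. For $r\ge1$, the entry after $p=p_{r+1}(n)$ in $R_{r+1}$ exceeds $n$ and is the $p$th entry of $R_r$, so $c_r(n)<p$. Therefore

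$$\text{exactly } p_{r+1}(n)-c_r(n) \text{ members of } Q_n \text{ contain } r. \tag{3}$$

*The Sperner property.* Let $4\le m<n$, and let $R_r$ be the last row that meets $(m,n]$. It exists by (2), since $n\in R_0$. Then

$$c_r(m)<c_r(n)\qquad\text{and}\qquad p_{r+1}(m)=p_{r+1}(n).$$

By (3), more members of $Q_m$ than of $Q_n$ contain $r$. Hence $Q_m\not\subseteq Q_n$.

*The alphabet.* Since the rows are nested, both $c_r(n)$ and $p_{r+1}(n)$ are non-increasing in $r$. So $T_i(n)$ is an interval of integers, possibly empty or unbounded. By (2), its finite endpoints are at most $2\alpha^{-1}(n)$. Number the symbols once and for all: first the three special symbols and $\emptyset$, and then the nonempty intervals in order of their largest finite endpoint. Then $Q_n$ uses only the first $O(\alpha^{-1}(n)^2)$ symbols. ∎

Table 1 shows the first few multisets. For any two of its lines, some count is larger in the earlier line.

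| $n$ | $T_1(n),\dots,T_n(n)$ | Members containing $r=0,1,2,3$ |
|---|---|---|
| 4 | $\emptyset,\ \emptyset,\ [1,\infty),\ [0,\infty)$ | 1, 2, 2, 2 |
| 5 | $\emptyset,\ \emptyset,\ [1,\infty),\ [1,\infty),\ \emptyset$ | 0, 2, 2, 2 |
| 6 | $\emptyset,\ \emptyset,\ [2,\infty),\ [1,\infty),\ \emptyset,\ \{0\}$ | 1, 1, 2, 2 |
| 7 | $\emptyset,\ \emptyset,\ [2,\infty),\ [1,\infty),\ \emptyset,\ \emptyset,\ \emptyset$ | 0, 1, 2, 2 |
| 8 | $\emptyset,\ \emptyset,\ [3,\infty),\ [2,\infty),\ \{1\},\ \{1\},\ \{1\},\ \{0,1\}$ | 1, 4, 1, 2 |

*Table 1: The multisets $Q_4,\dots,Q_8$ and their counts (3).*

#### 3.1.2 From the Sperner Family to Tickets

Let $g$ be a function that assigns a *key* to each example, and write $g(S)$ for the set of keys occurring in $S$. A key *vanishes* if it lies in $g(S)\setminus g(S')$. The function $g$ may depend on $S$, provided that $\mathsf{Unlearn}$ knows it.

**Lemma 6.** *For any such $g$, tickets of $2\log\alpha^{-1}(n)+O(1)$ bits let $\mathsf{Unlearn}$ determine the set of vanished keys.*

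**Proof.** For each key held by $s\ge1$ examples, hand out the $s$ members of $Q_s$ to these examples, one each. Since $s\le n$, Theorem 5 gives the size bound.

A key that is absent from the request does not vanish. If it occurs $u\ge1$ times in the request, the accompanying tickets form a sub-multiset of $Q_s$ of size $u$. This sub-multiset equals $Q_u$ when $u=s$. By the Sperner property, it differs from $Q_u$ when $u<s$. So $\mathsf{Unlearn}$ only has to compare it with $Q_u$. ∎

**Proof of Theorem 4.** Give all examples the same key, and let $\mathsf{aux}$ record whether $S$ is empty. Then $S'$ is empty exactly when $S$ is empty or the key vanishes. ∎

### 3.2 Point Functions

**Proof of Theorem 2(a).**

*Learn.* Let $a$ be the point with $(a,1)\in S$, or $\bot$ if there is none. Let $b$ be the least point with $(b,0)\notin S$. By realizability, $a$ is unique and $b$ exists. Output $h_a$ if $a\ne\bot$, and $h_b$ otherwise. In both cases the output is consistent. Store $(a,b)$ in $\mathsf{aux}$, and issue the tickets of Lemma 6 for $g(z)=z$. These have the claimed sizes.

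*Unlearn.* Replace $a$ by $\bot$ if $(a,1)$ vanishes. Replace $b$ by the minimum of $\{b\}\cup\{x:(x,0)\text{ vanishes}\}$. The result is the pair $(a,b)$ of $S'$, which determines the output of $\mathsf{Learn}(S')$. ∎

### 3.3 Product of $d$ Thresholds

**Proof of Theorem 2(b).**

*Learn.* For each $j\in[d]$, let

$$V_j=\{x_j:(x,1)\in S\}\cup\{q+1\},\qquad a_j=\min V_j-1,$$

and output $h_{>\mathbf a}$. This predictor accepts every positive example. Any consistent $h_{>\mathbf a^*}$ has $a_j^*\le a_j$ for all $j$, so $h_{>\mathbf a}$ also rejects every negative example.

Store $\mathbf a$ in $\mathsf{aux}$. For each $j$, issue the tickets of Lemma 6 for $g_j(x,y)=(x_j,y)$, and also give each positive example $(x,1)$ the successor of $x_j$ in $V_j$. The sizes are as claimed, since $d\lceil\log(q+1)\rceil=O(\log|\mathcal X|)$.

*Unlearn.* For each $j$, start at $v=a_j+1$. While the key $(v,1)$ vanishes under $g_j$, move $v$ to its successor in $V_j$. This successor is available because the request contains a positive example with $x_j=v$. The walk stops at the least $j$th coordinate of a surviving positive example, or at $q+1$ if there is none. Subtracting one gives the value of $a_j$ for $S'$. ∎

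### 3.4 Thresholds

**Proof of Theorem 2(c).**

*Learn.* The values $b\in\{0,\dots,q\}$ for which $h_{>b}$ is consistent with $S$ form a nonempty interval $J(S)$. Fix a balanced binary search tree on $\{0,\dots,q\}$. Walk from its root towards $J(S)$, stop at the first node $a\in J(S)$, and output $h_{>a}$. Let $P$ be the path from the root to $a$, and issue the tickets of Lemma 6 for

$$g(x,y)=\big(\,|\{b\in P:b<x\}|,\ y\,\big).$$

There are at most $2(|P|+1)=O(\log|\mathcal X|)$ possible keys. Store $a$ and the indicator vector of $g(S)$ in $\mathsf{aux}$, using $O(\log|\mathcal X|)$ bits.

*Unlearn.* Since $J(S')$ is an interval containing $J(S)$, the walk for $S'$ makes the same turns as the walk for $S$ until it stops. So it ends at the first $b\in P$ for which $h_{>b}$ is consistent with $S'$.

Recover $P$ and $g$ from $a$, and remove the vanished keys from $g(S)$ to obtain $g(S')$. For $b\in P$, whether $h_{>b}$ errs on an example depends only on that example's key. Hence $g(S')$ identifies the required $b$. ∎

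This completes the proof of Theorem 2.

## 4 Lower Bounds

Some dependence on $n$ is unavoidable. We combine the two reductions of Ghazi et al., and replace their Ramsey-theoretic induction by the usual proof of Dickson's lemma (Dickson, 1913).

**Theorem 7 (Ghazi et al., 2023).** *If $|\mathcal H|\ge2$, then no TiLU scheme for $\mathcal H$ has both $C_s$ and $C_t$ bounded independently of $n$.*

**Proof.** Let $h_0$ be the predictor learned from the empty dataset. Choose $h\in\mathcal H$ and $x$ with $h(x)\neq h_0(x)$, and put $z=(x,h(x))$. For $s\ge1$, run $\mathsf{Learn}$ on $s$ copies of $z$, and let $M_s$ be the multiset of the $s$ pairs $(\mathsf{aux},t_i)$.

Suppose that $M_u\subseteq M_s$ for some $u<s$. Then deleting all $u$ examples of the smaller run gives $\mathsf{Unlearn}$ the same input as deleting a suitable $u$ examples of the larger run. The output must be $h_0$ in the first case and correct on $z$ in the second, which is impossible. So $(M_s)$ is a size-indexing Sperner family.

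If $C_s$ and $C_t$ are bounded, this family has finitely many symbols. Every infinite sequence of nonnegative integers has an infinite non-decreasing subsequence, obtained by repeatedly choosing a minimum among the later terms. Apply this to the multiplicity of each symbol in turn. We obtain $u<s$ with $M_u\subseteq M_s$, a contradiction. ∎

**Remark 8.** A published result makes this bound quantitative, as Ghazi et al. asked. Define

$$\mathrm{Ack}(0,t)=t+1,\quad \mathrm{Ack}(r+1,0)=\mathrm{Ack}(r,1),\quad \mathrm{Ack}(r+1,t+1)=\mathrm{Ack}(r,\mathrm{Ack}(r+1,t)).$$

Moreno Socías (1991) proved that if multisets of sizes $1,\dots,n$ over $\sigma$ symbols are pairwise incomparable, then $n\le\mathrm{Ack}(\sigma,0)-1$; see León Sánchez and Ovchinnikov (2016, Proposition 2.3).

Suppose that a scheme has space complexity $(C_s,C_t)$ on all datasets of size at most $n$. Then $M_1,\dots,M_n$ use at most $\sigma=2^{C_s+C_t+2}$ symbols. For $r\ge1$ and $t\ge0$ we have $\mathrm{Ack}(r+1,t)=A_r(t+3)-3$, since both sides equal $2t+3$ at $r=1$ and obey the same recurrences. Hence $n<A_{\sigma-1}(3)\le\alpha(\sigma)$, which gives

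$$C_s+C_t\ \ge\ \log\alpha^{-1}(n)-2.$$

For each fixed class, the dependence on $n$ in Theorem 2 is therefore optimal up to a constant factor.

## 5 Future Directions

An interval has two endpoints, so our tickets have $2\log\alpha^{-1}(n)+O(1)$ bits, about twice the bound of Remark 8. Is there an equally short formula that uses only $O(\alpha^{-1}(n))$ symbols? It would also be interesting to know whether the $d$ coordinates in Theorem 2(b) can share their count-to-zero tickets, giving tickets of $O(\log|\mathcal X|+\log\alpha^{-1}(n))$ bits.

## References

Y. Cao and J. Yang. Towards making systems forget with machine unlearning. In *IEEE Symposium on Security and Privacy*, 2015.

Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, and A. Shetty. The space complexity of learning-unlearning algorithms. In *COLT*, 2025. arXiv:2506.13048.

L. E. Dickson. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. *American Journal of Mathematics*, 35, 1913.

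D. Figueira, S. Figueira, S. Schmitz, and Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. In *LICS*, 2011. arXiv:1007.2989.

B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, and C. Zhang. Ticketed learning–unlearning schemes. In *COLT*, PMLR 195:5110–5139, 2023. arXiv:2306.15744.

M. Kojman and S. Shelah. Regressive Ramsey numbers are Ackermannian. *Journal of Combinatorial Theory, Series A*, 86, 1999. arXiv:math/9805150.

O. León Sánchez and A. Ovchinnikov. On bounds for the effective differential Nullstellensatz. *Journal of Algebra*, 449, 2016. arXiv:1508.07508.

G. Moreno Socías. An Ackermannian polynomial ideal. In *AAECC-9*, LNCS 539, 1991.

Y. Omata and F. Pelupessy. Dickson's lemma and weak Ramsey theory. arXiv:1512.02954, 2015.

R. E. Tarjan. Efficiency of a good but not linear set union algorithm. *Journal of the ACM*, 22(2), 1975.
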